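\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,times}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corol}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\textnormal{SC-regret}_K}

\title{A Short Proof of the Composite Regret Bound for\\ Distributed Online Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composite regret charges a network of online learners both for its losses and for the disagreement among its agents. For general non-convex losses, Jiang et al.\ bounded the composite regret of DINOCO, an algorithm that passes an exponentially perturbed cumulative loss to an approximate optimization oracle. Their proof, like the earlier ones for a single learner, spends most of its effort on the distance between consecutive decisions. We give a short, self-contained proof that never estimates this distance. An inequality between two arbitrary points bounds the cost of a round by second differences of the optimal perturbed value. Memorylessness bounds their expectations, and the rounds telescope. The result is the full theorem, with explicit constants and a smaller power of the number of agents. One further inequality removes the consensus penalty and the network topology from the bound.
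\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Setting.} In distributed online optimization, $N$ agents make decisions for $K$ rounds and compete with the best fixed decision in hindsight. When the losses are Lipschitz but not convex, a standard approach is to perturb the cumulative loss by a random linear function and minimize the result with an offline oracle. This paper simplifies the analysis of that approach.

\paragraph{Prior work.} Follow-the-perturbed-leader (FTPL) goes back to \citet{hannan1957} and \citet{kalai2005}. For linear losses, the latter combined the be-the-leader lemma with the fact that a small shift barely changes the distribution of the noise. \citet{abernethy2014} treated linear losses by taking the expected optimal value as a potential and bounding its second derivatives.

For non-convex Lipschitz losses, \citet{agarwal2019} obtained regret $\mathcal{O}(K^{2/3})$ by varying an exponential perturbation one coordinate at a time. \citet{suggala2020} reached $\mathcal{O}(\sqrt K)$ and allowed an approximate oracle. The core of their proof is a stability bound for consecutive decisions, derived from two monotonicity lemmas. \citet{jiang2022} introduced the composite regret and the algorithm DINOCO, and adapted this argument to prove their main result (their Theorem~2). The recent curvature-adaptive analysis of \citet{charikar2026} imports the same stability bound. The simplest related argument that we know is in a revised version of the monograph of \citet[Theorem~14.2 and Lemma~14.3]{hazan2019}, which treats Gaussian perturbations and exact leaders. It also proceeds through be-the-leader and stability, but it derives stability from the optimal perturbed value, the function that we use as well.

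\paragraph{Our contributions.} We bound the loss of each round directly, with no be-the-leader, monotonicity or stability lemma.
\begin{itemize}[leftmargin=*]
\item We prove the main theorem of \citet{jiang2022} for the same algorithm, exponential perturbation and approximate oracle, and for every value of the parameters. The key step is the two-point inequality in Eq.~\ref{eq:two}, which holds by the definition of a maximum.
\item The bound has explicit constants, and its leading term has $N^2$ in place of $N^{5/2}$. This matches the dependence on dimension that \citet{suggala2020} obtained for a single learner.
\item If the agents start from a common point, the same argument gives regret $\mathcal{O}(N^{3/2}\sqrt K)$ for any network and any weight on the consensus penalty. This matters because the weight used by DINOCO grows with $K$.
\end{itemize}
Table~\ref{tab:proofs} lists the ingredients of the different proofs, which Appendix~\ref{app:compare} discusses further.

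\medskip\noindent\textbf{Outline:} Section~\ref{sec:prelim} defines the composite regret. Section~\ref{sec:main} recalls DINOCO and states the results, and Section~\ref{sec:concl} concludes. The complete proofs are in Appendices~\ref{app:thm} and~\ref{app:cor}.

\begin{table}[ht]
\caption{Ingredients of regret proofs for non-convex FTPL.}\label{tab:proofs}
\begin{center}\small
\begin{tabular}{lccccl}
\toprule
\textbf{Proof} & \textbf{noise} & \textbf{oracle} & \textbf{BTL} & \textbf{stability} & \textbf{main tool}\\
\midrule
\citet{agarwal2019} & E & exact & yes & yes & monotonicity\\
\citet{suggala2020} & E & approx. & yes & yes & monotonicity\\
\citet{jiang2022} & E & approx. & yes & yes & monotonicity\\
\citet[revised]{hazan2019} & G & exact & yes & yes & optimal value\\
\midrule
This paper & E & approx. & no & no & optimal value\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize E: exponential; G: Gaussian; BTL: be-the-leader lemma; stability: a lemma comparing consecutive decisions.}
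\end{center}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{Distributed Regret}
We use the model of \citet{jiang2022}. In round $k$, agent $i$ chooses $x^i_k\in\X\subset\R$ and pays $f^i_k(x^i_k)$. For $\x=(x^1,\dots,x^N)\in\X^N$, write $\F_k(\x)=\sum_{i=1}^N f^i_k(x^i)$. The adversary is oblivious, so the losses are fixed before play begins. Static regret compares the total loss of the decisions $\x_1,\dots,\x_K$ with that of one fixed point. As in their paper, each agent's decision is a scalar. For decisions in $\R^n$, our regret bounds and their proofs hold with $nN$ in place of $N$.

\subsection{Composite Regret}
Let $\Pi=(\pi_{ij})$ be the symmetric, doubly stochastic mixing matrix of a connected network, with second-largest eigenvalue $\lambda<1$. For a weight $c\geq0$, the network loss and the composite loss are
\[
r(\x)=c\,\x^\top(\mathbf{I}_N-\Pi)\x=\frac c2\sum_{i,j}\pi_{ij}(x^i-x^j)^2,
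\qquad V_k=\F_k+r .
\]
Note that $r\geq0$, and that $r(\x)=0$ when all agents agree. The cumulative loss is $S_k=\sum_{l=1}^kV_l$, with $S_0=0$.

\begin{defn}
Let $\x_*$ minimize $S_K$ over $\X^N$. The static composite regret is
\[
\Reg=\sum_{k=1}^KV_k(\x_k)-\sum_{k=1}^KV_k(\x_*).
\]
\end{defn}

\section{Algorithm for Non-convex Losses}\label{sec:main}
Neither the losses nor the decision set need be convex. We make two assumptions throughout.

\begin{assumption}\label{as:lip}
There is $\hat G>0$ with $|\F_k(\x)-\F_k(\y)|\leq\hat G\|\x-\y\|_1$ for all $k$ and all $\x,\y\in\X^N$.
\end{assumption}

\begin{assumption}\label{as:diam}
The set $\X^N$ is compact and has $\ell_\infty$ diameter at most $D$.
\end{assumption}

Let $L>0$ be any common $\ell_1$ Lipschitz constant of $V_1,\dots,V_K$ on $\X^N$. One choice is $\hat G+2cD$, since $|\partial_ir(\x)|=2c\,|\sum_j\pi_{ij}(x^i-x^j)|\leq2cD$ on the convex hull of $\X^N$. \citet{jiang2022} write the Lipschitz constant in the form $L=\hat G(1+\frac{\gamma}{1-\lambda})$, with $\gamma$ sufficiently large.

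\subsection{The Algorithm: DINOCO}

\begin{defn}
A $(\rho,\beta)$-aggregate approximate oracle receives a function $S:\X^N\to\R$ and a vector $\sigma\in\R^N$, and returns $\x\in\X^N$ with
\begin{equation}\label{eq:oracle}
S(\x)-\sigma^\top\x\leq\inf_{\y\in\X^N}\big\{S(\y)-\sigma^\top\y\big\}+\rho+\beta\|\sigma\|_1 .
\end{equation}
\end{defn}

We write $\sigma\sim\exp(\eta)^N$ when the coordinates of $\sigma$ are independent and $\mathbb{P}(\sigma^i\geq t)=e^{-\eta t}$ for $t\geq0$. Algorithm~\ref{alg} states DINOCO at the level of the network. It uses the weight $c=\frac1{2\eta}$, but our results hold for every $c\geq0$.

\begin{algorithm}[ht]
\caption{DINOCO \citep{jiang2022}, in aggregate form}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} rate $\eta>0$, an oracle, a starting point $\x_1\in\X^N$
\FOR{$k=1$ to $K$}
\STATE The agents play $\x_k$, and $V_k$ is revealed
\STATE The agents draw $\sigma_{k+1}\sim\exp(\eta)^N$, one coordinate each
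\STATE The oracle returns $\x_{k+1}$ on the input $(S_k,\sigma_{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rem}
\citet{jiang2022} write the update agent by agent. Their theorem assumes that the stacked output satisfies Eq.~\ref{eq:oracle}, and we keep this hypothesis. How the output is computed plays no role below. It may depend on earlier decisions or on additional randomness.
\end{rem}

\subsection{Sublinear Regret for DINOCO}
Translating $\X$, together with the losses, preserves $r$ and the regret, and it changes both sides of Eq.~\ref{eq:oracle} by the same amount. We therefore assume from now on that $\X^N\subseteq[0,D]^N$. For a continuous $S:\X^N\to\R$, define the optimal perturbed value and its mean by
\begin{equation}\label{eq:phi}
\Phi_S(\sigma)=\max_{\y\in\X^N}\big\{\sigma^\top\y-S(\y)\big\}\quad(\sigma\in\R^N),
\qquad
\varphi(S)=\E_{\sigma\sim\exp(\eta)^N}[\Phi_S(\sigma)].
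\end{equation}
The mean is finite because $|\Phi_S(\sigma)|\leq D\|\sigma\|_1+\max|S|$. The key lemma says that the decrease of $\varphi$ nearly pays for the loss of a round.

\begin{lem}\label{lem:round}
Let $S,f:\X^N\to\R$, where $S$ is continuous and $f$ is $L$-Lipschitz in the $\ell_1$ norm. Let $\sigma\sim\exp(\eta)^N$, and let $\x$ be a random point of $\X^N$, possibly dependent on $\sigma$, such that $\E[\sigma^\top\x-S(\x)]\geq\varphi(S)-\delta$. Then
\[
\E[f(\x)]\leq\varphi(S)-\varphi(S+f)+\eta N^2DL^2+\delta .
\]
\end{lem}

Summing over the rounds gives the main theorem.

\begin{thm}\label{thm:main}
For every $\eta>0$, $K\geq1$ and $\x_1\in\X^N$, DINOCO with a $(\rho,\beta)$-aggregate approximate oracle satisfies
\begin{equation}\label{eq:main}
\E[\Reg]\leq K\eta N^2DL^2+\frac{N(\beta K+2D)}{\eta}+\rho K .
\end{equation}
\end{thm}

Both statements are proved in Appendix~\ref{app:thm}. With $L=\hat G(1+\frac{\gamma}{1-\lambda})$, the bound in Theorem~2 of \citet{jiang2022} reads
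\begin{equation}\label{eq:old}
\mathcal{O}\Big(K\eta N^{5/2}DL^2+\frac{N(\beta K+\sqrt ND)}{\eta}+\rho K+K\beta NL\Big).
\end{equation}
Eq.~\ref{eq:main} implies it term by term, and the last term is not needed.

To get a sublinear rate from either bound, one would like to take $\eta$ of order $K^{-1/2}$ and keep $L$ fixed. For the weight $c=\frac1{2\eta}$ this is not possible. Indeed, $L\geq c\ell-\hat G$, where $\ell$ is the least Lipschitz constant of $\x^\top(\mathbf{I}_N-\Pi)\x$ on $\X^N$, and $\ell>0$ whenever $N\geq2$ and $\X$ has at least two points. Thus $L$ and $\gamma$ grow like $1/\eta$. The following consequence of Lemma~\ref{lem:round} avoids the problem, since it involves only $\hat G$.

\begin{corol}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, suppose that all agents start from the same point. Then, for every $\Pi$ and every $c\geq0$,
\begin{equation}\label{eq:cor}
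\E[\Reg]\leq K\eta N^2D\hat G^2+\frac{2N(\beta K+D)}{\eta}+2\rho K .
\end{equation}
In particular, let $D$ and $\hat G$ be fixed, $\rho=\mathcal{O}(1/\sqrt K)$ and $\beta=\mathcal{O}(1/K)$. Then the expected regret is $\mathcal{O}(N^2\sqrt K)$ for $\eta=\Theta(1/\sqrt K)$, and it is $\mathcal{O}(N^{3/2}\sqrt K)$ for $\eta=\Theta(1/\sqrt{NK})$.
\end{corol}

Appendix~\ref{app:cor} contains the proof. The initialization at the origin in \citet{jiang2022} is such a common start, so for it Eq.~\ref{eq:old} holds even with $\gamma=0$. For the same two choices of $\eta$, they state the orders $N^{5/2}\sqrt K$ and $N^2\sqrt K$, each multiplied by $(1+\frac{\gamma}{1-\lambda})^2$.

\section{Conclusions}\label{sec:concl}
The regret bound for DINOCO follows from a two-point inequality, one use of memorylessness and a telescoping sum. The same argument shows that, from a common start, the topology of the network need not enter the bound once an aggregate oracle is available. The cost of realizing such an oracle by local communication is a separate question, which we have not addressed.

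\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\subsection{Proof for Lemma~\ref{lem:round}}
\begin{proof}
Put $h=NL$, and let $\e_i$ be the $i$-th standard basis vector. For any $\x,\y\in\X^N$,
\begin{equation}\label{eq:two}
\big[\sigma^\top\x-S(\x)\big]+\big[\sigma^\top\y-S(\y)\big]+h|x^i-y^i|
\leq\Phi_S(\sigma+h\e_i)+\Phi_S(\sigma-h\e_i).
\end{equation}
To see this, insert the point with the larger $i$-th coordinate into the first maximum on the right, and the other point into the second.

Average Eq.~\ref{eq:two} over $i$. The last term on the left becomes $L\|\x-\y\|_1$, which is at least $f(\x)-f(\y)$. Maximizing over $\y$ then gives
\begin{equation}\label{eq:path}
f(\x)+\big[\sigma^\top\x-S(\x)\big]+\Phi_{S+f}(\sigma)
\leq\frac1N\sum_{i=1}^N\big[\Phi_S(\sigma+h\e_i)+\Phi_S(\sigma-h\e_i)\big].
\end{equation}

The $i$-th summand equals $2\Phi_S(\sigma)+g(\sigma+h\e_i)-g(\sigma)$, where $g(\sigma)=\Phi_S(\sigma)-\Phi_S(\sigma-h\e_i)$. We have $0\leq g\leq hD$ everywhere, because $\X^N\subseteq[0,D]^N$. By memorylessness, the law of $\sigma$ given $\sigma^i\geq h$ is the law of $\sigma+h\e_i$. Hence $\E[g(\sigma)]\geq e^{-\eta h}\,\E[g(\sigma+h\e_i)]$, and
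\[
\E[g(\sigma+h\e_i)-g(\sigma)]\leq(1-e^{-\eta h})\,hD\leq\eta h^2D .
\]
Taking expectations in Eq.~\ref{eq:path} now yields
\[
\E[f(\x)]+\varphi(S)-\delta+\varphi(S+f)\leq2\varphi(S)+\eta N^2DL^2 .\qedhere
\]
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}
\begin{proof}
For $\sigma\sim\exp(\eta)^N$ and $\y\in\X^N$ we have $0\leq\sigma^\top\y\leq D\|\sigma\|_1$ and $\E\|\sigma\|_1=N/\eta$. Therefore
\[
\varphi(S_0)\leq ND/\eta
\qquad\text{and}\qquad
\varphi(S_K)\geq-S_K(\x_*).
\]
Apply Lemma~\ref{lem:round} with $S=S_{k-1}$, $f=V_k$ and $\x=\x_k$. For $k\geq2$ take $\sigma=\sigma_k$; by Eq.~\ref{eq:oracle}, the hypothesis holds with $\delta_k=\rho+\beta N/\eta$. For $k=1$ take any $\sigma\sim\exp(\eta)^N$; the hypothesis holds with $\delta_1=ND/\eta$, since $\sigma^\top\x_1\geq0$. The resulting inequalities telescope to
\begin{align*}
\sum_{k=1}^K\E[V_k(\x_k)]
&\leq\varphi(S_0)-\varphi(S_K)+K\eta N^2DL^2+\sum_{k=1}^K\delta_k\\
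&\leq S_K(\x_*)+K\eta N^2DL^2+\frac{2ND}{\eta}+K\Big(\rho+\frac{\beta N}{\eta}\Big).\qedhere
\end{align*}
\end{proof}

\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}
We pair $\F_k(\x_k)$ with $r(\x_{k+1})$, a shift of index familiar from composite convex optimization \citep{duchi2010}.

\begin{proof}
Keep the numbers $\delta_k$ of the preceding proof, but apply Lemma~\ref{lem:round} to $f=\F_k$, whose Lipschitz constant is $\hat G$. Since $S_{k-1}+\F_k=S_k-r$,
\begin{equation}\label{eq:F}
\E[\F_k(\x_k)]\leq\varphi(S_{k-1})-\varphi(S_k-r)+\eta N^2D\hat G^2+\delta_k .
\end{equation}
For $k<K$, insert $\x_{k+1}$ into the maximum defining $\Phi_{S_k-r}(\sigma_{k+1})$ and use Eq.~\ref{eq:oracle}. This gives
\[
\varphi(S_k-r)\geq\varphi(S_k)-\delta_{k+1}+\E[r(\x_{k+1})].
\]
For $k=K$, inserting $\x_*$ and using $r\geq0$ gives $\varphi(S_K-r)\geq-S_K(\x_*)$. Substitute these bounds into Eq.~\ref{eq:F} and sum over $k$:
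\[
\sum_{k=1}^K\E[\F_k(\x_k)]+\sum_{k=2}^K\E[r(\x_k)]
\leq S_K(\x_*)+\varphi(S_0)+K\eta N^2D\hat G^2+\delta_1+2\sum_{k=2}^K\delta_k .
\]
The left side equals $\sum_k\E[V_k(\x_k)]$ because $r(\x_1)=0$. On the right, $\varphi(S_0)+\delta_1\leq2ND/\eta$, and $\delta_k=\rho+\beta N/\eta$ for $k\geq2$. This proves Eq.~\ref{eq:cor}, and the two rates follow by substitution.
\end{proof}

\section{Comparisons Between Different Proofs}\label{app:compare}

The \textbf{monotonicity proof} of \citet{suggala2020}, which \citet{jiang2022} follow, first reduces to a single perturbation shared by all rounds. A be-the-leader induction then bounds the regret in terms of $\E\|\x_k-\x_{k+1}\|_1$. To estimate this quantity, two approximate monotonicity lemmas compare four oracle outputs, at two times and two perturbations. Each coordinate is split into two cases according to its share of the total movement. The outcome is an inequality with the unknown movement on both sides, which is finally solved. Oracle errors must be carried through every stage.

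We retain two ideas from this line of work. One is to shift a single coordinate of the noise by an amount of order $NL$. The other is to pay for a shift by memorylessness, as \citet{kalai2005} and \citet{agarwal2019} also do. The remaining steps disappear. The average of Eq.~\ref{eq:two} supplies the term $L\|\x-\y\|_1$, and the Lipschitz condition consumes exactly that term, so its size is irrelevant. Moreover, Eq.~\ref{eq:two} holds for arbitrary points, so the oracle error enters Lemma~\ref{lem:round} only in its last line.

The \textbf{Gaussian proof} in \citet[Chapter~14]{hazan2019} is the closest in spirit, as it already applies the optimal perturbed value to non-convex losses. There the value is a tool inside a stability lemma, whose proof averages over an auxiliary random vector. The lemma is then combined with a shared perturbation, a tie-breaking rule for the leaders and be-the-leader. None of these steps occurs in Appendix~\ref{app:thm}. That result also concerns a different perturbation and exact leaders, so it does not by itself give the bound for DINOCO.

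The \textbf{potential method} of \citet{abernethy2014} is the origin of our use of $\varphi$. For a linear loss, the new optimal value is a translate of the old one, and a second-order expansion controls the round. For a non-convex loss it is no longer a translate. Eq.~\ref{eq:path} takes the place of that expansion by comparing the new optimal value with an average of $2N$ translates of the old one.

\end{document}
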